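# Conditional Monte Carlo for Subexponential Sums, Uniformly in the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Asmussen–Kroese estimator for the tail of a sum of a fixed number of i.i.d. positive continuous random variables is known to have vanishing relative error at a given large threshold $x$, provided the summands are regularly varying, lognormal, or Weibull with shape $\beta<\log_2(3/2)$. We study the largest relative error that one simulation run makes over all thresholds beyond $x$. It tends to zero in probability as $x\to\infty$, uniformly in the number of replications, if and only if the summands are subexponential. If the hazard rate is regularly varying with index $\beta-1$, where $0\le\beta<\log_2(3/2)$, and a moment of order above two is finite, then its mean square is asymptotically equal to that of the error at $x$ alone. A change of measure that does not involve the threshold extends this to all $\beta<1$. For the original estimator and Weibull summands with any $\beta<1$, we find the exact order of the expected uniform error in the number of replications. Simultaneous confidence bands and Value-at-Risk estimates are given as applications.

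*Keywords:* Asmussen–Kroese estimator; Confidence band; Rare event simulation; Subexponential distribution; Value-at-Risk; Weibull sums

## 1 Introduction

Let $X,X_1,X_2,\ldots$ be i.i.d. positive r.v.'s with a continuous c.d.f. $F$ and tail $\overline F=1-F>0$. Put $S_k=X_1+\cdots+X_k$ and $M_k=\max_{i\le k}X_i$, and fix $n\ge2$. The conditional Monte Carlo estimator of Asmussen & Kroese (2006) for $z(x)=\mathbb P(S_n>x)$ is
$$Z_{\rm AK}(x)=n\overline F\big(M_{n-1}\vee(x-S_{n-1})\big).\tag{1.1}$$
It is unbiased, and Theorem 6.1 of Asmussen (2017) summarizes its efficiency as
$$\operatorname{Var}Z_{\rm AK}(x)\sim cx^{-\gamma}z(x)^2,\qquad x\to\infty,\tag{1.2}$$
for some $\gamma>0$. Here $F$ is regularly varying, lognormal, or Weibull with tail $e^{-x^\beta}$ and $\beta<\beta^*=\log_2(3/2)\approx0.585$. The power in (1.2) is to be read up to a slowly varying factor, cf. Example 4.2.

The simulated values in (1.1) do not depend on $x$. The average $\widehat z_R(y)$ of $R$ replications of $Z_{\rm AK}(y)$, with the same values used for every $y$, therefore estimates the whole tail function. This is what one needs in order to plot the tail or invert it. We measure its accuracy by
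$$\Delta_R(x)=\sup_{y\ge x}\Big|\frac{\widehat z_R(y)}{z(y)}-1\Big|.\tag{1.3}$$
The criterion is demanding: for crude Monte Carlo, the corresponding supremum is at least 1 for every $R$. We strengthen (1.2) in three ways.

- **The class of distributions.** $\Delta_R(x)\to0$ in probability as $x\to\infty$, uniformly in $R$, if and only if $F$ is subexponential. In that case also $\Delta_R(0)\to0$ in probability as $R\to\infty$ (Theorem 3.1). Proposition 3.3 identifies the smaller class for which the relative variance vanishes.
- **The rate in $x$.** Assume a regularly varying hazard rate of index $\beta-1$ with $\beta<\beta^*$, and a finite moment of order above two. Then $R\,\mathbb E\Delta_R(x)^2\sim\operatorname{Var}Z_{\rm AK}(x)/z(x)^2$ uniformly in $R$, so the supremum changes neither the rate nor the constant. For $\beta^*\le\beta<1$, the uniform error is still at most of the order of the hazard rate. This holds in $L^p$ for $p<1/(2^\beta-1)$, and in $L^2$ after a fixed change of measure (Theorem 4.1).
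- **The rate in $R$.** For Weibull summands with $\beta<1$ and fixed $x$, the exact order of $\mathbb E\Delta_R(x)$ is $R^{-1/2}$, $(\log\log R/R)^{1/2}$ or $R^{-(2-2^\beta)}$, according as $\beta$ is below, at or above $\beta^*$ (Theorem 5.1).

The earlier relative error results we know of concern one threshold at a time. Vanishing relative error for (1.1) is due to Hartinger & Kortschak (2009). Asmussen & Kortschak (2012, 2015) obtained the exact rates, as well as modified estimators with faster ones, and Kortschak & Hashorva (2013) treated dependent lognormals. Blanchet & Li (2011) achieved bounded relative error for general subexponential summands, using importance sampling built for the given threshold. Closest to our functional point of view is Hult & Svensson (2009). They prove central limit theorems for importance sampling estimates of the tail function in absolute error, and of the quantile function on compact sets of levels.

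Section 2 contains the tools and Sections 3–5 the main results. Section 6 applies them to confidence bands and Value-at-Risk (VaR). Longer proofs are in the Appendix.

### Conventions

We abbreviate $S=S_{n-1}$ and $M=M_{n-1}$. With $\Lambda=-\log\overline F$, the r.v. $\Lambda(X)$ is standard exponential. $F$ is *subexponential* if $\mathbb P(S_2>x)\sim2\overline F(x)$. Then $\mathbb P(S_k>x)\sim k\overline F(x)$ for all $k$, and $F$ is *long-tailed*, meaning $\overline F(x-a)\sim\overline F(x)$ for all $a$; see Embrechts *et al.* (1997).

The average over $R$ replications is denoted $\mathbb E_R$, and $\varepsilon_1,\varepsilon_2,\ldots$ are independent symmetric signs. Constants $c,C\in(0,\infty)$ may change from line to line, but do not depend on $R$ or $y$. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 The AK Estimator as a Function of the Threshold

Define
$$\xi(y)=\frac{Z_{\rm AK}(y)}{n\overline F(y)},\qquad H=\sup_{y\ge0}\xi(y),\qquad h(v)=\sup_{u\ge v}\frac{\overline F(u)}{\overline F(u+v)}.$$
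Since $\mathbb E\xi(y)=z(y)/(n\overline F(y))\ge1/n$, we have
$$\Delta_R(x)\le n\sup_{y\ge x}\big|(\mathbb E_R-\mathbb E)\xi(y)\big|.\tag{2.1}$$

**Lemma 2.1.** *Let $y\ge0$ and $u=M\vee(y-S)$.*

(a) *$y/n\le u$ and $y\le u+S$. If $M\le y$, then $\xi(y)\ge1$.*

(b) *$H=\sup_{v\ge M}\overline F(v)/\overline F(v+S)$, and $1\le h(M)\le H\le h(X_1)\cdots h(X_{n-1})$.*

(c) *For $t>0$, the event $\{\xi(y)>t\}$ has the form $\{M<a,\,S>b\}$. For $0<t<1$, the event $\{\xi(y)<t\}$ has the form $\{M>a\}$.*

*Proof.* If $M<y/n$, then $y-S\ge y-(n-1)M>y/n$. The rest of (a) is immediate.

By (a), $\xi(y)\le\overline F(u)/\overline F(u+S)$. Every $v\ge M$ occurs as $u$, with equality, when $y=v+S$. This gives the formula for $H$, and the lower bound follows from $S\ge M$. For the upper bound, write
$$\frac{\overline F(v)}{\overline F(v+S)}=\prod_{i=1}^{n-1}\frac{\overline F(v+S_{i-1})}{\overline F(v+S_{i-1}+X_i)}$$
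and note that $v+S_{i-1}\ge M\ge X_i$.

For (c), continuity and monotonicity of $\overline F$ show that $\xi(y)>t$ is equivalent to $u<a$ for some constant $a$, that is, to $M<a$ and $S>y-a$. Likewise $\xi(y)<t<1$ is equivalent to $u>a$ for some $a\ge y$, that is, to $M>a$. □

Part (c) allows us to use the following maximal inequality. It combines integration over level sets, familiar from the theory of VC-major classes (van der Vaart & Wellner, 1996), with the two-parameter Doob inequality of Wichura (1969). A proof is included in the Appendix.

**Lemma 2.2.** *Let $U,V,W,G$ be r.v.'s, and let $\mathcal G$ be a family of r.v.'s $g$ with $0\le g\le G$. Assume that each event $\{g>t\}$, $t>0$, has the form $\{U<a,V<b\}$ with $a,b\in[-\infty,\infty]$. Then for $p\ge1$,*
$$\Big\|\sup_{g\in\mathcal G}\big|(\mathbb E_R-\mathbb E)(Wg)\big|\Big\|_p\le\frac{8\sqrt p}{R}\int_0^\infty\Big\|\Big(\sum_{r=1}^RW_r^2\,\mathbb I(G_r>t)\Big)^{1/2}\Big\|_p\,dt,\tag{2.2}$$
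*where $r$ indexes the replications. For $1\le p\le2$, the right-hand side is at most*
$$12R^{1/p-1}\int_0^\infty\big\|W\,\mathbb I(G>t)\big\|_p\,dt.\tag{2.3}$$

## 3 Subexponential Tails

The first result requires neither moments nor a density.

**Theorem 3.1.** *The following are equivalent:*

(i) *$F$ is subexponential;*

(ii) *there is a function $\delta$ with $\delta(x)\to0$ as $x\to\infty$, such that $\mathbb P(\Delta_R(x)>t)\le\delta(x)/t$ for all $R\ge1$ and $t>0$;*

(iii) *$Z_{\rm AK}(x)/z(x)\to1$ in probability as $x\to\infty$.*

*If they hold, then $\Delta_R(0)\to0$ in probability as $R\to\infty$. This convergence is almost sure if and only if $\mathbb Eh(X)<\infty$.*

*Proof.* (i)⇒(ii). We bound $\xi(y)-1$ on both sides by monotone functions of $S$ alone. By Lemma 2.1(a),
$$-\mathbb I(S>y)\le\xi(y)-1\le\psi_y(S),\qquad \psi_y(s)=\frac{\overline F\big((y/n)\vee(y-s)\big)}{\overline F(y)}-1.\tag{3.1}$$
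The function $\psi_y$ is continuous, non-negative and non-decreasing on $[0,\infty)$. Its mean $d(y)=\mathbb E\psi_y(S)$ satisfies
$$\overline F(y)\big(1+d(y)\big)=\mathbb P(S_n>y,\,X_n>y/n)\le z(y)-F(y/n)\,\mathbb P(S>y)\sim\overline F(y).$$
Hence $d(y)\to0$.

Let $T_R=\sup_{b\ge0}\mathbb E_R\mathbb I(S>b)/\mathbb P(S>b)$, and note that $T_R\ge1$. Since $S$ has a continuous distribution, the theorem of Daniels (1945) gives $\mathbb P(T_R>t)\le1/t$ for all $R$ and $t>0$. Integration over the level sets of $\psi_y$ shows that $\mathbb E_R\psi_y(S)\le T_Rd(y)$. Thus both $\mathbb E_R\xi(y)-1$ and $\mathbb E\xi(y)-1$ lie between $-T_R\mathbb P(S>y)$ and $T_Rd(y)$. By (2.1),
$$\Delta_R(x)\le\delta(x)T_R,\qquad\text{where }\ \delta(x)=n\sup_{y\ge x}\big(d(y)+\mathbb P(S>y)\big)\to0.$$
This proves (ii), and (ii)⇒(iii) is trivial.

(iii)⇒(i). Let a prime denote an independent copy, so that $Z'_{\rm AK}(x)/Z_{\rm AK}(x)\to1$ in probability. Choose $a<b<A$ such that $\{S\le a,\ b\le S'\le A\}$ has positive probability. On this event and for $x>2A$, the ratio is at least $\overline F(x-b)/\overline F(x-a)\ge1$. Hence $F$ is long-tailed. It follows that $\xi(x)\to1$ a.s., and (iii) gives $z(x)\sim n\overline F(x)$. Finally,
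$$z(x)\ge\mathbb P(S_2>x)F(x)^{n-2}+1-F(x)^{n-2}$$
yields $\mathbb P(S_2>x)\le(2+o(1))\overline F(x)$. The reverse inequality always holds, so (i) follows.

Now assume (i). For fixed $x$, the monotone functions $\widehat z_R$ converge a.s. uniformly on $[0,x]$ to the continuous function $z$, which is bounded away from zero there. Together with (ii), this gives $\Delta_R(0)\to0$ in probability.

If $\mathbb Eh(X)<\infty$, then $\mathbb EH<\infty$ by Lemma 2.1(b). The r.v.'s $G_x=\sup_{y\ge x}|\xi(y)-1|\le H$ tend to zero a.s., so $\mathbb EG_x\to0$. By (2.1) and the law of large numbers, $\limsup_R\Delta_R(x)\le2n\mathbb EG_x$ a.s. Hence $\Delta_R(0)\to0$ a.s.

Suppose instead that $\mathbb Eh(X)=\infty$. The function $h$ is locally bounded because $F$ is long-tailed, and $\mathbb P(M\in dv)=(n-1)F(v)^{n-2}F(dv)$. Thus $\mathbb EH\ge\mathbb Eh(M)=\infty$. By Borel–Cantelli, the replications $H_r$ satisfy $\limsup_RH_R/R=\infty$ a.s. Since $\mathbb E\xi(y)$ is bounded, $1+\Delta_R(0)\ge cH_R/R$, and a.s. convergence fails. □

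**Example 3.2.** There are subexponential $F$ with $\mathbb Eh(X)=\infty$, so convergence in probability cannot be strengthened to a.s. convergence in general. Let the hazard rate $\lambda$ equal $\lambda_j=2^{-j}$ on $[a_j,a_{j+1})$, where
$$a_1=0,\qquad b_j=\Lambda(a_j)-\lambda_ja_j,\qquad a_{j+1}=2a_j+2e^{b_j}/(j\lambda_j).$$
Since $h(v)\ge\overline F(v)/\overline F(2v)$, the interval $[a_j,a_{j+1}/2]$ contributes at least $1/j$ to $\mathbb Eh(X)$.

By Pitman (1980), a distribution whose hazard rate decreases to zero is subexponential if and only if $\int_0^xe^{v\lambda(x)}F(dv)\to1$. Let $x\in[a_j,a_{j+1})$. For $v\le a_j$ we have $v\lambda_j\le\Lambda(v)/2$, so the integral over $[0,a_j]$ tends to 1 by dominated convergence. The remainder is at most $\lambda_ja_je^{-b_j}+2/j$. This tends to zero because $\lambda_ja_j\le\Lambda(a_j)/2\le b_j$ and $\Lambda(a_j)\ge\sum_{i<j}2/i\to\infty$. ◊

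The variance requires a stronger condition, which does not depend on $n$.

**Proposition 3.3.** *$\operatorname{Var}Z_{\rm AK}(x)=o(z(x)^2)$ as $x\to\infty$ if and only if*
$$\mathbb E\,\overline F\big(X\vee(x-X)\big)^2\sim\overline F(x)^2.\tag{3.2}$$

The proof is in the Appendix. The left-hand side of (3.2) is at least $F(x/2)\overline F(x)^2+\overline F(x/2)^3/3$, so (3.2) fails for Weibull tails with $\beta\ge\beta^*$. To get rates beyond $\beta^*$, we must change either the norm or the sampling distribution.

## 4 Error Rates

In this section we assume:

**(H)** On some half-line $[x_0,\infty)$, $F$ has a density $f>0$, and the hazard rate $\lambda=f/\overline F$ is regularly varying with index $\beta-1$, where $0\le\beta<1$.

This covers all heavy-tailed Weibull distributions. With $\beta=0$, it covers the lognormal distribution and the regularly varying tails with $\lambda(x)\sim\tau/x$, $\tau>0$.

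We treat $Z_{\rm AK}$ together with a twisted version. Fix $0<\rho\le1$, sample $X_1,\ldots,X_{n-1}$ from the tail $\overline F^{\rho}$, and put
$$Z_\rho(y)=n\overline F(y)+W\big(Z_{\rm AK}(y)-n\overline F(y)\big),\qquad W=\prod_{i=1}^{n-1}\rho^{-1}\overline F(X_i)^{1-\rho}.\tag{4.1}$$
The factor $W$ is the likelihood ratio, so $Z_\rho(y)$ is unbiased, and $Z_1=Z_{\rm AK}$. In the Weibull case, the twist just multiplies each $X_i$ by $\rho^{-1/\beta}$.

The ingredients of (4.1) are known. Hazard rate twisting is due to Juneja & Shahabuddin (2002), and Juneja (2007) applies importance sampling to the residual left after removing the dominant term. For related modifications of (1.1), and for the first-order expansion at a single threshold, see Asmussen & Kortschak (2012, 2015). Our contribution is that the expansion holds for all large thresholds at once.

In this section and Section 6, $\widehat z_R$ and $\Delta_R$ are formed from $Z_\rho$. The expectation $\widetilde{\mathbb E}$, norms and variances refer to the sampling distribution, while $\mathbb E$ refers to $F$. Let
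$$D_R=\mathbb E_R(WS)-(n-1)\mathbb EX.$$

**Theorem 4.1.** *Assume* (H). *Let $1\le p\le2$ and $0<\rho\le1$, and suppose that $\mathbb EX^{p'}<\infty$ for some $p'>p$ and that*
$$\rho(1-1/p)<2-2^\beta.\tag{4.2}$$
*Then there is a function $\eta$ with $\eta(x)\to0$ such that, for all large $x$ and all $R\ge1$,*
$$\Big\|\sup_{y\ge x}\Big|\frac{\widehat z_R(y)-z(y)}{nf(y)}-D_R\Big|\Big\|_p\le\eta(x)R^{1/p-1},\tag{4.3}$$
$$\|\Delta_R(x)\|_p\le C\lambda(x)R^{1/p-1}.\tag{4.4}$$
*If $p=2$, then $\sigma^2=\operatorname{Var}(WS)<\infty$ and, as $x\to\infty$ uniformly in $R$,*
$$R\,\widetilde{\mathbb E}\Delta_R(x)^2=(\sigma^2+o(1))\lambda(x)^2,\qquad\frac{\operatorname{Var}Z_\rho(x)}{z(x)^2}=(\sigma^2+o(1))\lambda(x)^2.\tag{4.5}$$
*Condition (4.2) is sharp: if $\overline F(x)=e^{-x^\beta}$ with $0<\beta<1$ and (4.2) fails, then $\|\Delta_R(x)\|_p=\infty$ for all $R$ and $x$.*

*Proof.* Put $\theta=2^\beta-1<1$ and $\lambda^*(v)=\sup_{w\ge v}\lambda(w)$. Condition (4.2) is equivalent to
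$$p\theta-(p-1)(1-\rho)<1.\tag{4.6}$$

*Step 1: growth of $h$.* Regular variation gives $\lambda^*(v)\sim\lambda(v)$ and $v\lambda(v)/\Lambda(v)\to\beta$; see Bingham *et al.* (1987), Section 1.5. By the uniform convergence theorem,
$$\log h(v)\le\int_v^{2v}\lambda^*(w)\,dw\sim v\lambda(v)\int_1^2t^{\beta-1}dt=(\theta+o(1))\Lambda(v).$$
Also $h(v)\le h(A)\vee1/\overline F(2A)$ for $v\le A$. Hence for every $\epsilon>0$,
$$h(v)\le C_\epsilon e^{(\theta+\epsilon)\Lambda(v)},\qquad v\ge0.\tag{4.7}$$
In particular $\mathbb EH<\infty$. Since $\lambda(y)\to0$, we have $\xi(y)\to1$ a.s., and dominated convergence gives $z(y)\sim n\overline F(y)$.

*Step 2: an envelope.* Let $g_y=(\xi(y)-1)/\lambda(y)$. Then
$$\frac{\widehat z_R(y)-z(y)}{nf(y)}-D_R=(\mathbb E_R-\widetilde{\mathbb E})\big(W(g_y-S)\big).\tag{4.8}$$
Take $y$ large and $u=M\vee(y-S)$. If $M\le y$, Lemma 2.1(a) gives $0\le\Lambda(y)-\Lambda(u)\le S\lambda^*(y/n)$. The inequality $e^a-1\le ae^a$ then yields $0\le\xi(y)-1\le SH\lambda^*(y/n)$. If $M>y$, then $0\le1-\xi(y)\le\Lambda(M)-\Lambda(y)\le S\lambda^*(y)$. As $\lambda^*(y/n)=O(\lambda(y))$, there are constants $x_1$ and $C$ such that
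$$S\vee\sup_{y\ge x_1}|g_y|\le G:=CSH.$$

For $k>p$, Lemma 2.1(b) gives
$$\mathbb E[W^{p-1}G^k]\le C\Big(\mathbb E\big[e^{-(p-1)(1-\rho)\Lambda(X)}(1+X)^kh(X)^k\big]\Big)^{n-1}.$$
This is finite when $k$ is close to $p$. If $\beta>0$, this follows from (4.6), (4.7) and $1+v\le C_\epsilon e^{\epsilon\Lambda(v)}$. If $\beta=0$, then $h(X)$ has all moments by (4.7), and Hölder's inequality applies for $k<p'$. Since $W$ is bounded, we obtain
$$\|W\mathbb I(G>t)\|_p^p=\mathbb E[W^{p-1};G>t]\le C(1\wedge t^{-k}).$$
Consequently
$$I(A)=\int_0^\infty\|W\mathbb I(S>A,\,G>t)\|_p\,dt$$
is finite for $A\ge0$ and tends to zero as $A\to\infty$.

*Step 3: proof of (4.3).* Split (4.8) according to whether $S>A$ or $S\le A$. For the first part, apply (2.3) with weight $W\mathbb I(S>A)$ to each of the families $\{g_y^+\}_{y\ge x_1}$, $\{g_y^-\}_{y\ge x_1}$ and $\{S\}$. Lemma 2.1(c) verifies the condition on the level sets, with $(U,V)=(M,-S)$ for the first and third family and $(U,V)=(-M,S)$ for the second. This part contributes at most $36I(A)R^{1/p-1}$ to the norm in (4.3).

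On $\{S\le A\}$ and for large $y$, we have $\xi(y)=\overline F(y-S)/\overline F(y)$, and so
$$g_y-S=\int_0^A\Big(\frac{f(y-s)}{f(y)}-1\Big)\mathbb I(S>s)\,ds.$$
By (H), $\omega_A(x)=\sup_{y\ge x,\,|s|\le A}|f(y-s)/f(y)-1|\to0$ as $x\to\infty$. The second part therefore contributes at most
$$\omega_A(x)\int_0^A\big\|(\mathbb E_R-\widetilde{\mathbb E})\big(W\mathbb I(s<S\le A)\big)\big\|_2\,ds\le\omega_A(x)A\rho^{1-n}R^{-1/2}.$$
As $R^{-1/2}\le R^{1/p-1}$, letting first $x\to\infty$ and then $A\to\infty$ proves (4.3).

*Step 4: consequences.* By (2.3), $\|D_R\|_p\le12I(0)R^{1/p-1}$. Put $\ell(x)=\sup_{y\ge x}nf(y)/z(y)$, so that $\ell(x)\sim\lambda(x)$ by Step 1. From (4.3),
$$\big\|\Delta_R(x)-\ell(x)|D_R|\big\|_p\le\ell(x)\eta(x)R^{1/p-1}.$$
This gives (4.4). When $p=2$ we have $\|D_R\|_2^2=\sigma^2/R$, and the first relation in (4.5) follows. The second follows from (4.3) with $R=1$ and $y=x$.

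*Step 5: sharpness.* In the Weibull case, $\xi(2M)=e^{\theta\Lambda(M)}$. Restricting to $X_1\ge x\vee1$ and $X_2,\ldots,X_{n-1}\le1$, we get
$$\widetilde{\mathbb E}\sup_{y\ge x}|W(\xi(y)-1)|^p\ge c\int_{\Lambda(x\vee1)}^\infty e^{\{p\theta-(p-1)(1-\rho)-1\}t}\,dt.$$
The integral is infinite if (4.6) fails. Since $z/\overline F$ is bounded above and below, $\|\Delta_1(x)\|_p=\infty$. Conditioning on the first replication and using Jensen's inequality gives $\|\Delta_R(x)\|_p\ge\|\Delta_1(x)\|_p/R$. □

**Example 4.2.** For $\rho=1$ and $p=2$, condition (4.2) reads $\beta<\beta^*$, and $\sigma^2=(n-1)\operatorname{Var}X$. Thus for lognormal$(0,1)$ summands,
$$\mathbb E\Delta_R(x)^2\sim(n-1)e(e-1)\frac{(\log x)^2}{Rx^2}.$$
For Weibull summands with any $\beta<1$, the original estimator satisfies $\|\Delta_R(x)\|_p\le Cx^{\beta-1}R^{1/p-1}$ whenever $p\in[1,2]$ and $p<1/(2^\beta-1)$. The choice $\rho=2-2^\beta$ satisfies (4.2) with $p=2$, and gives
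$$\widetilde{\mathbb E}\Delta_R(x)^2\sim\sigma^2\beta^2x^{-2(1-\beta)}/R.$$
This is (1.2) with a supremum over all higher thresholds, for the full range $0<\beta<1$. ◊

**Remark 4.3.** The moment condition for $p=2$ excludes $\lambda(x)\sim\tau/x$ with $0<\tau\le2$, but for $\rho=1$ the same tools apply. Here $H$ is bounded, because $\log h(v)\le v\lambda^*(v)=O(1)$ for large $v$. Step 2 gives $\sup_{y\ge x}|\xi(y)-1|\le C\min(1,S/x)$ for large $x$, and (2.3) yields
$$R\,\mathbb E\Delta_R(x)^2\le C\Big(\frac1x\int_0^x\mathbb P(S>s)^{1/2}\,ds\Big)^2.$$
Conversely, $\xi(x)\le\overline F(2x)/\overline F(x)\to2^{-\tau}$ on $\{M>2x\}$, while $\mathbb E\xi(x)\to1$. Hence
$$R\,\mathbb E\Delta_R(x)^2\ge\operatorname{Var}Z_{\rm AK}(x)/z(x)^2\ge c\overline F(x).$$
By Karamata's theorem, the uniform and pointwise quantities are both of exact order $\overline F(x)$ when $\tau<2$. When $\tau=2$, both are $x^{-2+o(1)}$. ◊

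## 5 The Weibull Case

We return to $Z_{\rm AK}$, keep $x$ fixed and let $R$ grow. At $\beta^*$ the rate of uniform convergence changes, but the convergence persists for all $\beta<1$.

**Theorem 5.1.** *Let $\overline F(y)=e^{-y^\beta}$ with $0<\beta<1$, and fix $x\ge0$. As $R\to\infty$,*
$$\mathbb E\Delta_R(x)\asymp\begin{cases}R^{-1/2},&\beta<\beta^*,\\[2pt](\log\log R/R)^{1/2},&\beta=\beta^*,\\[2pt]R^{-(2-2^\beta)},&\beta>\beta^*.\end{cases}$$

The proof is in the Appendix. The third rate is caused by a single replication. The largest simulated $M$ has $\Lambda(M)$ near $\log R$, and at the threshold $y=2M$ it contributes about $R^{2^\beta-1}/R$ to the relative error.

**Remark 5.2.** The range $\beta<1$ cannot be enlarged. For $\beta=1$ we have $z(y)\sim y^{n-1}e^{-y}/(n-1)!$, and for $\beta>1$ we have $z(y)\ge\overline F(y/n)^n=e^{-n^{1-\beta}y^\beta}$. In both cases $Z_{\rm AK}(y)/z(y)\to0$ a.s. as $y\to\infty$, so $\Delta_R(x)\ge1$ for all $R$ and $x$. ◊

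## 6 Confidence Bands and Value-at-Risk

By (4.3), the error curve is to first order the known function $nf(y)$ times the single r.v. $D_R$. A simultaneous band can therefore have the same asymptotic width as a pointwise interval.

**Corollary 6.1.** *Let the assumptions of Theorem 4.1 hold with $p=2$ and $\sigma>0$, and let $s^2$ be the empirical variance of the $R$ values of $WS$. For $t>0$, the probability that*
$$|\widehat z_R(y)-z(y)|\le t\,nf(y)\,s/\sqrt R\quad\text{for all }y\ge x$$
*tends to $2\Phi(t)-1$ as $R\wedge x\to\infty$, where $\Phi$ is the standard normal c.d.f.*

*Proof.* The r.v. $\sqrt RD_R/s$ is asymptotically standard normal, $s\to\sigma$ a.s., and $\sqrt R$ times the supremum in (4.3) tends to zero in probability. □

Next let $q_\alpha=\mathrm{VaR}_\alpha(S_n)$ be the $\alpha$-quantile of $S_n$. Let $\widehat q_\alpha$ be the largest solution of $\widehat z_R(y)=1-\alpha$, or 0 if there is none.

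**Corollary 6.2.** *Under the assumptions of Theorem 4.1,*
$$R^{1-1/p}\sup_{\alpha_0\le\alpha<1}|\widehat q_\alpha-q_\alpha-D_R|\to0$$
*in probability as $R\to\infty$ and $\alpha_0\uparrow1$, at any relative speed.*

For $p=2$, one run thus estimates the VaR at all high levels with *absolute* error of order $R^{-1/2}$, although $q_\alpha\to\infty$.

*Proof.* Differentiating (1.1) and using Fubini's theorem, we see that $S_n$ has density $n\mathbb E[f(y-S);\,y-S>M]$ for large $y$. On the event in question, $y-S\ge y/n$ and hence $f(y-S)/f(y)\le CH$. By dominated convergence, this density is asymptotic to $nf(y)$. So there is $\omega=\omega(x)\to0$ with
$$|z(y-d)-z(y)-nf(y)d|\le\omega\,nf(y)|d|,\qquad y\ge x,\ |d|\le1.$$
Take $x=q_{\alpha_0}-1$, with $\alpha_0$ so close to 1 that $\omega\le1/2$. Let $K$ be the supremum in (4.3), and put $\zeta=2(K+\omega|D_R|)$. With probability tending to one, $|D_R|+\zeta\le1$. On that event, the last display with $d=D_R\pm\zeta$ gives
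$$z(y-D_R+\zeta)\le\widehat z_R(y)\le z(y-D_R-\zeta),\qquad y\ge x.$$
For every $\alpha\ge\alpha_0$, the continuous function $\widehat z_R$ is therefore at least $1-\alpha$ at $q_\alpha+D_R-\zeta$, and less than $1-\alpha$ beyond $q_\alpha+D_R+\zeta$. Hence $|\widehat q_\alpha-q_\alpha-D_R|\le\zeta$. Finally, $R^{1-1/p}\|\zeta\|_p\le2\eta(x)+C\omega(x)\to0$. □

## 7 Concluding remarks

Three different conditions govern the AK estimator. Subexponentiality is equivalent to uniformly vanishing relative error in probability. Within that class, $\mathbb Eh(X)<\infty$ is equivalent to the uniform strong law. Condition (3.2) is equivalent to vanishing relative variance. For Weibull tails, only the last one fails on $[\beta^*,1)$.

All results are for fixed $n$, and the constants may grow quickly with $n$, particularly when $\rho<1$. Dependent summands are not covered.

## A Technical proofs

*Proof of Lemma 2.2.* Put $w^{(t)}=W\mathbb I(G>t)$. Since $g=\int_0^\infty\mathbb I(g>t)\,dt$ and $\{g>t\}\subset\{G>t\}$, the supremum in (2.2) is at most $\int_0^\infty Q_t\,dt$, where
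$$Q_t=\sup_{a,b}\big|(\mathbb E_R-\mathbb E)\big(w^{(t)}\mathbb I(U<a,V<b)\big)\big|.$$
Rational $a,b$ suffice here, so $Q_t$ is measurable. Symmetrization (van der Vaart & Wellner, 1996, Section 2.3) gives
$$\|Q_t\|_p\le\frac2R\Big\|\sup_{a,b}|T(a,b)|\Big\|_p,\qquad T(a,b)=\sum_{r=1}^R\varepsilon_rw_r^{(t)}\mathbb I(U_r<a,V_r<b).$$
Condition on the replications and let $k=p\vee2$. Then $\sup_b|T(a,b)|$ is a submartingale in $a$, and $T(\infty,b)$ is a martingale in $b$. Doob's $L^k$ inequality, used twice, and Khintchine's inequality bound the conditional $L^k$ norm of $\sup_{a,b}|T(a,b)|$ by
$$4\sqrt{k-1}\,\Big(\sum_r(w_r^{(t)})^2\Big)^{1/2}.$$
Since $k-1\le p\le k$, Minkowski's inequality gives (2.2). For (2.3), use $(\sum_rw_r^2)^{p/2}\le\sum_r|w_r|^p$, valid for $p\le2$. □

*Proof of Proposition 3.3.* Write $\xi_n$ for $\xi$, and let $(\mathrm V_n)$ be the statement that $\xi_n(x)\to1$ in $L^2$. Clearly $(\mathrm V_n)$ implies vanishing relative variance. Conversely, vanishing relative variance makes $F$ subexponential by Theorem 3.1, so $\mathbb E\xi_n(x)\to1$ and $(\mathrm V_n)$ holds.

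Condition (3.2) says that $\mathbb E\xi_2(x)^2\to1$. It is equivalent to $(\mathrm V_2)$, since Lemma 2.1(a) gives
$$(\xi_2(x)-1)^2\le\xi_2(x)^2-1+2\mathbb I(X_1>x).$$
It remains to show that $(\mathrm V_n)$ does not depend on $n$. Any one of these statements makes $F$ long-tailed. Then $\xi_m(x)\to1$ uniformly on $\{M_{m-1}\le A\}$ for every $m$ and $A$, so $(\mathrm V_m)$ is equivalent to
$$\lim_{A\to\infty}\limsup_{x\to\infty}\mathbb E[\xi_m(x)^2;M_{m-1}>A]=0.$$
On $\{X_1>A\ge X_2,\ldots,X_{n-1}\}$ we have $\xi_n\ge\xi_2$. Hence
$$F(A)^{n-2}\,\mathbb E[\xi_2^2;X_1>A]\le\mathbb E[\xi_n^2;M_{n-1}>A],$$
and $(\mathrm V_n)$ implies $(\mathrm V_2)$.

For the other direction, let $n\ge3$ and assume $(\mathrm V_2)$ and $(\mathrm V_{n-1})$. Then $C=1\vee\sup_{y\in\mathbb R}\mathbb E\xi_{n-1}(y)^2$ is finite. Given $X_1=v$, the r.v. $\overline F(x)\xi_n(x)$ is bounded both by $\overline F(v)$ and by a copy of $\overline F(x-v)\xi_{n-1}(x-v)$. Thus $\mathbb E[\xi_n(x)^2\mid X_1]\le C\xi_2(x)^2$, and by symmetry
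$$\mathbb E[\xi_n^2;M_{n-1}>A]\le(n-1)C\,\mathbb E[\xi_2^2;X_1>A].$$
This gives $(\mathrm V_n)$, and induction completes the proof. □

*Proof of Theorem 5.1.* Put $\theta=2^\beta-1$ and $\theta'=3^\beta-2^\beta<\theta$. The case $\beta=\beta^*$ is $\theta=1/2$. Let
$$L=\Lambda(M),\qquad L'=\sum_{i<n}\Lambda(X_i)-L.$$
Let $Y$ be standard exponential, and let $Y'$ be an independent sum of $n-2$ independent standard exponentials. Summing over the position of the maximum gives
$$\mathbb E\phi(L,L')\le(n-1)\mathbb E\phi(Y,Y')\quad\text{for measurable }\phi\ge0.\tag{A.1}$$

*Upper bounds for $\theta\ne1/2$.* By Lemma 2.1(b) and concavity of $\Lambda$, we have $\log H=\Lambda(M+S)-\Lambda(M)$. Concavity also shows that $\Lambda(M+S)-\Lambda(2M)$ is at most the sum of $\Lambda(3X_i)-\Lambda(2X_i)$ over the non-maximal $X_i$. Therefore
$$\log H\le\theta L+\theta'L'.\tag{A.2}$$
By (A.1),
$$\pi_t:=\mathbb P(H>t)\le(n-1)t^{-1/\theta}\,\mathbb Ee^{\theta'Y'/\theta}\le Ct^{-1/\theta}.$$
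A binomial r.v. $N$ satisfies $\mathbb EN^{1/2}\le\min\{\mathbb EN,(\mathbb EN)^{1/2}\}$. So (2.1) and (2.2), with $p=1$, $W=1$ and $G=H$, give
$$\mathbb E\Delta_R(0)\le C\int_0^\infty\min\{\pi_t,(\pi_t/R)^{1/2}\}\,dt.$$
If $\theta<1/2$, this is $O(R^{-1/2})$. If $\theta>1/2$, splitting the integral at $t=R^\theta$ shows that it is $O(R^{\theta-1})$.

*Lower bounds for $\theta\ne1/2$.* The central limit theorem for the non-degenerate bounded r.v. $Z_{\rm AK}(x)$ gives $\mathbb E\Delta_R(x)\ge cR^{-1/2}$, which settles $\theta<1/2$. Since $\mathbb E\xi(y)$ is bounded, the reverse symmetrization inequality (van der Vaart & Wellner, 1996, Section 2.3) gives, for every $\theta$,
$$\mathbb E\Delta_R(x)\ge\frac{c\,\Sigma_R}{R}-\frac C{\sqrt R},\qquad\Sigma_R=\mathbb E\sup_{y\ge x}\Big|\sum_{r=1}^R\varepsilon_r\xi_r(y)\Big|,\tag{A.3}$$
where subscripts $r$ now index replications. Jensen's inequality in the signs gives $\Sigma_R\ge\mathbb E\max_r\sup_{y\ge x}\xi_r(y)$. We have $\xi(2M)=e^{\theta L}$ and $\mathbb P(\max_rL_r\ge\log R)\ge1-e^{-1}$. Hence $\Sigma_R\ge(1-e^{-1})R^\theta$ for large $R$, which settles $\theta>1/2$.

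*Upper bound for $\theta=1/2$.* We split $\xi(y)$ in (2.1) according to the event $B=\{S-M>M^{1-\beta}\}$. On $B$, subadditivity gives $L'\ge\Lambda(S-M)>L^{1-\beta}$. Also $\log H\le nL$. By (A.1), (A.2) and $2\theta'<1$,
$$\mathbb E[H^2(1+\log H)^3;B]\le C\int_0^\infty(1+nt)^3\,\mathbb E[e^{2\theta'Y'};Y'>t^{1-\beta}]\,dt<\infty.$$
Markov's inequality shows that $\mathbb P(H>t,B)^{1/2}$ is integrable in $t$. By (2.3) with $p=2$ and $W=\mathbb I(B)$, the contribution of $B$ is $O(R^{-1/2})$.

Now let $\xi^\circ(y)=\overline F(M\vee(y-M))/\overline F(y)$. The hazard rate is at most $M^{\beta-1}$ on $[M,\infty)$, so $\xi(y)\le e\,\xi^\circ(y)$ on $B^c$. With $s=\Lambda(y/2)$, we claim that
$$\log\xi^\circ(y)\le L/2-c\min(|s-L|,L).\tag{A.4}$$
For $y\le2M$, the left-hand side equals $L/2-\frac32(L-s)$. For $y=vM$ with $v\ge2$, the claim reads
$$\tfrac12-v^\beta+(v-1)^\beta\ge c\min\{(v/2)^\beta-1,\,1\}.$$
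This holds because the left-hand side vanishes at $v=2$ and has a strictly positive derivative on $[2,\infty)$.

For $j\ge0$, put $A_j=B^c\cap\{j\le L<j+1\}$ and $\kappa_j(y)=e^{-c|s-j|}+e^{-cj}$. By (A.4), $\xi(y)\le C_0e^{j/2}\kappa_j(y)$ on $A_j$ for a constant $C_0$. Moreover $\sum_j\kappa_j(y)\le C$. The contribution of $B^c$ is therefore at most $C\,\mathbb E\sup_j\Gamma_j$, where
$$\Gamma_j=\sup_{y\ge0}\big|(\mathbb E_R-\mathbb E)(\mathbb I(A_j)\xi(y))\big|/\kappa_j(y).$$
Apply (2.2) with $W=\mathbb I(A_j)$, $G=C_0e^{j/2}$ and the family $G\wedge(\xi(y)/\kappa_j(y))$, $y\ge0$. This gives
$$\|\Gamma_j\|_p\le C\sqrt p\,e^{j/2}R^{-1}\|N_j^{1/2}\|_p,\qquad p\ge1,\tag{A.5}$$
where $N_j$ is binomial with mean at most $nRe^{-j}$, and $C$ does not depend on $p$ or $j$.

Take $R$ large, $p=\log\log R$ and $J=\log(R/p)$. The binomial moment bound $\|N\|_{p/2}\le C(\mathbb EN+p)$ gives $\|\Gamma_j\|_p\le C(p/R)^{1/2}$ for $j\le J$. Hence
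$$\mathbb E\max_{j\le J}\Gamma_j\le C(J+1)^{1/p}(p/R)^{1/2}\le C(p/R)^{1/2}.$$
For the remaining $j$, (A.5) with exponent 1 gives
$$\sum_{j>J}\mathbb E\Gamma_j\le C\sum_{j>J}\min(R^{-1/2},e^{-j/2})\le C(1+\log p)R^{-1/2}.$$
Together these bounds give $\mathbb E\Delta_R(0)\le C(\log\log R/R)^{1/2}$.

*Lower bound for $\theta=1/2$.* We use the Sudakov minoration for random signs (Talagrand, 2014, Section 5.3). It states that if $m$ vectors $t^{(k)}\in\mathbb R^R$ have pairwise Euclidean distances at least $a$, and all their coordinates are at most $b$ in absolute value, then
$$\mathbb E\max_k\sum_r\varepsilon_rt_r^{(k)}\ge c\min\{a\sqrt{\log m},\,a^2/b\}$$
with a universal constant $c$.

For integers $k$ with $\Lambda(x)+1\le k\le\frac16\log R$, define $y_k\ge x$ by $\Lambda(y_k/2)=k$, and let $t_r^{(k)}=\xi_r(y_k)$. There are $m\sim\frac16\log R$ such vectors, and $0\le t_r^{(k)}\le e^{3k/2}\le R^{1/4}$.

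If $k<l$ and $L\in[l,l+1]$, then $y_k<y_l\le2M$, so
$$\xi(y_l)-\xi(y_k)=e^{-L}(e^{3l/2}-e^{3k/2})\ge ce^{l/2}.$$
Furthermore $\mathbb P(l\le L\le l+1)\ge ce^{-l}$. By Chebyshev's inequality and a union bound, with probability $1-O(R^{-5/6})$ each of these intervals $[l,l+1]$ contains at least $cRe^{-l}$ of the $L_r$. On that event, the vectors have pairwise distances at least $c\sqrt R$.

Applying the minoration conditionally on the replications gives
$$\Sigma_R\ge c\min\{(R\log\log R)^{1/2},R^{3/4}\}.$$
The lower bound now follows from (A.3). □
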